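# EXACT VARIABLE SELECTION FOR HIGH DIMENSIONAL MULTIVARIATE OUTCOMES WITHOUT NORMALITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask whether the gain that correlation among outcomes brings to variable selection depends on normality. The setting is multivariate regression with $n$ replicates of a full-rank design and $p$ coefficients, any number of which may be nonzero, where $\log p=o(n)$. We assume well-conditioned covariance and working precision matrices, and bounded $2+\delta$ moments for unit linear combinations of the errors. The nonzero coefficients must exceed a known, arbitrarily small, fixed multiple of $\sqrt{\log p/n}$.

For each small $\varepsilon>0$ we construct a polynomial-time two-stage procedure. Up to a factor $p^{\varepsilon}$ and an additive $p^{-1/\varepsilon}$, its error probability is at most the probability that BIC, given $(1-\varepsilon)n$ normal replicates, fails to separate the true model from nearby models by a small margin. With a consistent precision matrix and an independent spike-and-slab prior with a smooth slab, it satisfies a similar bound against the best of all procedures for normal errors. In this sense normal errors are least favorable, with the sharp constant.

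Without the eigenvalue and signal bounds, the comparison with BIC fails. We construct problems of polynomial dimension in which all-subsets BIC needs one normal observation, yet no procedure succeeds with $n$ non-normal observations having the same covariance and any prescribed number of bounded moments.

*Key words and phrases:* BIC, correlation, heavy tails, least favorable distribution, model selection, multiple outcomes, working precision matrix.

## 1. Introduction

Gene expression studies record many correlated outcomes on few subjects, and aim to find the outcomes that respond to an exposure. Correlation helps, because an unaffected outcome reveals part of the error in an affected one. An effect too small to survive a marginal multiplicity correction can then be identified. The errors, however, are seldom normal, and the affected outcomes can far outnumber the subjects. This paper studies whether the benefit of correlation survives in that situation.

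Rothman, Levina, and Zhu (2010) estimated the coefficients and the precision matrix by a joint penalized likelihood. Sofer, Dicker, and Lin (2014), our starting point, proved selection consistency for an arbitrary working precision matrix and introduced a BIC for it. For $p<n$ they required only $2+\delta$ moments. For $p>n$ they assumed normal errors, a true model of size $o(\log p)$, and signals of larger order than $\sqrt{\log p/n}$, and they left the theory of BIC open. Later work on estimated covariance weights includes Perrot-Dockès et al. (2018), Tan, Chiong, and Moon (2018), and Zhou and Zhang (2026).

When eigenvalues are bounded, signals of larger order than $\sqrt{\log p/n}$ can be found by ignoring correlation. Its benefit for selection lies in the constant multiplying $\sqrt{\log p/n}$, which it can reduce by an arbitrarily large factor. The closest work at this precision is graphlet screening (Jin, Zhang, and Zhang (2014)). It attains the optimal Hamming exponent for normal errors, rare random signals, and a sparse Gram matrix. Roy, Tewari, and Zhu (2022) obtained sharp constants for independent Gaussian designs. For general designs, Guo, Zhu, and Fan (2020) and Gao and Aragam (2025) studied best subset selection up to constants, and Chandrasekaran, Meka, and Stavropoulos (2025) studied efficient prediction with random supports.

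For non-normal errors, Gao and Stoev (2020) found sharp boundaries for coordinatewise thresholding, and Zhou et al. (2018) developed robust factor-adjusted tests. Joint selection among all subsets presents a further obstacle. Robust means are sub-Gaussian only down to error probabilities $e^{-O(n)}$ (Catoni (2012); Devroye et al. (2016)), while the number of competing models can be far larger than $e^n$. The central limit theorems of Chernozhukov, Chetverikov, and Kato (2017) concern rectangles and related convex sets, and do not cover this competition.

We show that the obstacle can be overcome under bounded eigenvalues, with no sparsity assumption on the coefficients or on the working precision matrix (Theorems 1 and 2). The main tool is a comparison with the normal law for operator norms, valid when $\log p=o(n)$ (Lemma 1). We also show that the obstacle is real in general: non-normality can increase the required sample size by a power of $p$ (Theorem 3).

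Section 2 gives the model and Section 3 the procedure. Sections 4 and 5 state the positive and negative results, and Section 6 is a discussion. All proofs are in the supplementary material at the end.

## 2. The Model

Each subject has $m$ outcomes and $p_0$ covariates, so there are $p=mp_0$ coefficients. The subjects' error vectors are iid with covariance $\Sigma_m$. We assume that the subjects form $n$ replicates of one block, whose design $X_0$ has full column rank. One-sample, paired, and balanced multi-group studies have this form. The least squares estimate from block $i$ is
$$y_i=\beta+\epsilon_i\in\mathbb R^p,\qquad i=1,\dots,n,\tag{2.1}$$
where the $\epsilon_i$ are iid with mean zero and covariance $\Sigma=\Sigma_m\otimes(X_0^TX_0)^{-1}$.

A working precision matrix $\Lambda_m$ gives, apart from a constant, the loss $\|\bar y-\beta\|_\Lambda^2$. Here $\Lambda=\Lambda_m\otimes X_0^TX_0$ and $\|x\|_\Lambda^2=x^T\Lambda x$. We work with (2.1) and never use the Kronecker form.

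Let $\Omega=\Sigma^{-1}$, let $A=\{j:\beta_j\ne0\}$, and put
$$L=\log p,\qquad \lambda=\sqrt{L/n},\qquad \theta=\beta/\lambda .$$
Fix $\varepsilon\in(0,1/2)$. Our benchmark is the normal experiment
$$\mathbb P_0:\quad y\sim N\big(\theta,\ \Sigma/\{(1-\varepsilon)L\}\big),\tag{2.2}$$
which is the rescaled mean of $(1-\varepsilon)n$ normal replicates.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\triangle$ for symmetric difference. The vector $x1_S$ is $x$ with the coordinates outside $S$ set to zero. The fit $x(S;y)$ minimizes $\|y-x\|_\Lambda^2$ over vectors supported on $S$.

## 3. Estimation Procedures for Variable Selection

### 3.1. Comparing models using a working precision matrix

Fix penalties $k_1,\dots,k_p$ and a number $b_0\ge0$, and let $k(S)=\sum_{j\in S}k_j$. For models $S\neq S'$, put
$$T=S\triangle S',\qquad x=x(S\cup S';y)_T,\qquad H=\{(\Lambda_{S\cup S',S\cup S'})^{-1}\}_{TT}.$$
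Let $\mathcal C_T(S)$ consist of the vectors in $\mathbb R^T$ that vanish outside $S$ and have absolute value at least $b_0$ on $T\cap S$. Define
$$\Psi(S,S';y)=\min_{\xi\in\mathcal C_T(S')}\|x-\xi\|^2_{H^{-1}}-\min_{\xi\in\mathcal C_T(S)}\|x-\xi\|^2_{H^{-1}}+k(S')-k(S).\tag{3.1}$$
We say that $S$ *beats* $S'$ if $\Psi>0$.

If $b_0=0$ and $k_j=k$, then (3.1) equals $BIC(S')-BIC(S)$, where
$$BIC(S)=\|y-x(S;y)\|_\Lambda^2+k|S|.$$
After rescaling, this is criterion (3.4) of Sofer, Dicker, and Lin (2014) at the unpenalized fit, with $k_n$ of order $\log p$. The use of a positive $b_0$ follows Jin, Zhang, and Zhang (2014).

Comparisons are computed with the principal pivot transform (Tsatsomeros (2000)),
$$P^S=\begin{pmatrix}\Lambda_{SS}^{-1}&\Lambda_{SS}^{-1}\Lambda_{SS^c}\\-\Lambda_{S^cS}\Lambda_{SS}^{-1}&\Lambda_{S^cS^c}-\Lambda_{S^cS}\Lambda_{SS}^{-1}\Lambda_{SS^c}\end{pmatrix},\qquad u^S(y)=y1_S+P^S(y1_{S^c}).$$
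The map $u^S$ is invertible. Direct multiplication shows that, for any $x$ and $g=\Lambda(y-x)$,
$$x1_S+g1_{S^c}=u^S(y)-P^Sv,\qquad v=g1_S+x1_{S^c}.\tag{3.2}$$
For $x=x(S\triangle J;y)$, the vector $v$ is supported on $J$ and solves $P^S_{JJ}v_J=u^S(y)_J$. Hence, if $J\subset U$, the fit on $U$ depends on $y$ only through $u^S(y)_U$.

### 3.2. Two-stage selection

Every linear function $v^T\theta$ is estimated from a group of replicates by a *clipped mean*, as follows. Compute the median of $v^Ty_i$ on $\lceil\sqrt{nL}\rceil$ members of the group. Clip the remaining values to within $\kappa=1/\{\lambda\log(1/\lambda)\}$ of that median, average them, and divide by $\lambda$.

Let $b$ be a lower bound for the nonzero $|\theta_j|$. The tuning parameters $K,\tau,\eta,t_*$ are specified in Section 3.3. Up to rounding, split the replicates into a main group of size $(1-\varepsilon)n$, three pilot groups of size $\varepsilon n/4$, and $t_*$ correction groups of size $\varepsilon n/(4t_*)$.

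**Stage 1.**

- In each pilot group, form the working independence model $\{j:|\hat\theta_j|>b/2\}$. Call these models $W,W_0,W_1$, and let $W_t=W_{t\bmod 2}$.
- Set $P=P^W$ and $u=u^W$. Estimate each coordinate of $u(\theta)$ from the main group, giving $\hat u$.
- Join distinct $i,l$ when $|P_{il}|\ge\eta$, and let $U_r(j)$ be the ball of radius $r$ about $j$ in this graph. Let $Q_{il}=P_{il}1(|P_{il}|<\tau)$.

For $f\in\mathbb R^p$, define a model $\mathcal D(f)$ by voting. For each $j$ and $r=0,\dots,2K$, use the data $u^{-1}(f)$ to compare the models $W\triangle J$ with $J\subset U_r(j)$ and $|J|\le K$. Radius $r$ votes for $j$ if one of these models beats all the others and contains $j$. Put $j$ in $\mathcal D(f)$ if it receives more than $K$ votes.

**Stage 2.** Set $\hat A_0=W$. For $t=1,\dots,t_*$:

- Choose $w\in[0,1]^p$, supported on $\hat A_{t-1}\setminus W$, to solve
$$\text{maximize }\sum_lw_l\quad\text{subject to}\quad\sum_lQ_{il}^2w_l\le\tau\ \text{ for all }i.\tag{3.3}$$
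Then reset $w_l=1$ on $W_t\setminus W$, and call the result $w^t$.
- Estimate $\sum_lQ_{il}w_l^t\theta_l$ for every $i$ from correction group $t$, giving $\hat r_t$.
- Set $\hat A_t=\mathcal D(\hat u-\hat r_t)$.

The selected model is $\hat A=\hat A_{t_*}$.

The pilot $W$ may make polynomially many mistakes. Voting repairs nearby mistakes, using the idea from graphlet screening that a rare set breaks into small pieces. Here the rare set is $A\triangle W$ rather than $A$. The term $\hat r_t$ removes the accumulated effect of distant missed signals. Program (3.3), which resembles the reweighting of Diakonikolas et al. (2019), keeps its variance negligible.

### 3.3. Tuning parameter selection

With $R$ as in Section 4, take
$$a=\min\Big(1,\frac{\varepsilon b^2}{36R}\Big),\qquad K=\Big\lceil\frac{2(2+1/\varepsilon)}a\Big\rceil,\qquad\tau=p^{-a/\{10(K+2)\}}.$$
The constant $\eta>0$ is sufficiently small and the constant $t_*$ is sufficiently large, depending only on $\varepsilon,b,R$.

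The graph has bounded degree, so each round of voting consists of $O(p)$ computations of bounded size. The remaining work is matrix algebra and $t_*$ linear programs. The running time is therefore polynomial in $n$ and $p$.

## 4. Asymptotic Results When the Eigenvalues Are Bounded

We use the following conditions, with fixed positive constants $R,\delta,b$.

(C1) $p\to\infty$ and $\log p/n\to0$.

(C2) The eigenvalues of $\Sigma$ and $\Lambda$ lie in $[1/R,R]$.

(C3) $E|v^T\epsilon_i|^{2+\delta}\le R$ for every unit vector $v$.

(C4) $|\beta_j|\ge b\sqrt{\log p/n}$ for every $j\in A$.

There is no restriction on $|A|$. Condition (C3) permits asymmetry and nonlinear dependence among outcomes. It is stronger than a coordinatewise moment bound, but much weaker than normality. The constant $b$ can be far below the level that marginal selection needs.

### 4.1. Selection when the working precision matrix is given

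**Theorem 1.** *Suppose* (C1)–(C4) *hold, $b_0\in\{0,b\}$, and $|k_j|\le4R$. For all large $n$, uniformly in $\beta$, $\Lambda$, and the error law,*
$$\mathbb P(\hat A\ne A)\le p^{\varepsilon}\,\mathbb P_0\big\{\Psi(A,S;y)\le\varepsilon\text{ for some }S\text{ with }0<|S\triangle A|\le2K\big\}+p^{-1/\varepsilon}.$$

In particular, suppose that under normal errors all-subsets BIC prefers $A$ by more than $\varepsilon$, except with probability $p^{-2\varepsilon}$. Then $\hat A$ is consistent under every error law with the same covariance that satisfies (C3). The procedure does not need to know $\Sigma$.

For an illustration, let $\Sigma=I+\rho\mathbf H$, where $0<\rho<1$ and $\mathbf H$ is symmetric and orthogonal with entries $\pm p^{-1/2}$. Take $\Lambda=\Omega$ and $|A|=o(\sqrt p)$, which allows $|A|\gg n$. Principal submatrices of $\Omega$ of order $o(\sqrt p)$ equal $(1-\rho^2)^{-1}I+o(1)$, so the comparisons decouple. Take $k$ slightly above 2 and $\varepsilon$ small. A union bound in Theorem 1 then gives consistency when $b>(1+\sqrt2)\sqrt{1-\rho^2}$. Marginal thresholding needs $b\ge\sqrt2$ even for normal errors.

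The proof of Theorem 1 rests on the next lemma. It says that the pilot's mistakes thin out the columns of a matrix as independent sampling would, although they are generated by only $n$ independent vectors.

**Lemma 1.** *Suppose* (C1)–(C4) *hold, and let $D=A\triangle W$ for a pilot model $W$. For every $c>0$ there is $c'=c'(c,\varepsilon,b,R)>0$ with the following property. Let $B$ be a nonrandom $p\times p$ matrix with $\|B\|=O(1)$ and squared column norms at most $p^{-c}$. Then $\mathbb P(\|B_{\cdot D}\|^2>p^{-c'})$ tends to zero faster than any power of $p$.*

### 4.2. Optimality when the precision matrix is consistently estimated

To compare with all procedures, we use the following prior.

(C5) The events $\{j\in A\}$ are independent, with known probabilities $\pi_j\in[p^{-R},1-p^{-R}]$. Given $A$, the nonzero $\theta_j$ are iid with a fixed density $\varphi$. This density vanishes on $[-b,b]$ and is positive elsewhere, and $\sqrt\varphi$ is absolutely continuous with a square integrable derivative.

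Both sparse and dense models are allowed. Let $\mathcal R_0$ be the smallest prior-averaged probability of selecting a wrong model in the normal experiment (2.2). The minimum is over all procedures, with $\Sigma$ and the prior known and with no limit on computation.

**Theorem 2.** *Suppose* (C1)–(C5) *hold and $\|\Lambda-\Omega\|\to0$. Take $b_0=b$ and $k_j=2\log\{(1-\pi_j)/\pi_j\}/\{(1-\varepsilon)L\}$. For all large $n$, the prior-averaged error probability satisfies*
$$\mathbb P(\hat A\neq A)\le p^{2\varepsilon}\mathcal R_0+2p^{-1/\varepsilon}.$$
*The error law may be unknown and may depend on $\beta$, provided that its covariance is $\Sigma$.*

Suppose that some procedure has error probability at most $p^{-c}$ with $(1-c)n$ normal replicates. Taking $\varepsilon<c/2$, our procedure is consistent with $n$ replicates under every law in the class. This is the sense in which normal errors are least favorable. By conditioning, $\Lambda$ may be an estimate from an independent sample, on the event that it meets the stated conditions.

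## 5. Results When the Eigenvalues Are Not Bounded Below

One might expect Theorem 1 to follow from a general principle that only two moments matter for selection when $\log p=o(n)$. No such principle holds.

**Theorem 3.** *For every $h\ge2$ there is a constant $C_h$ with the following property. For all large $n$ there are $p\le n^{C_h}$, a matrix $\Sigma$ with eigenvalues in $[n^{-C_h},1]$, and a finite set $\mathcal B\subset\mathbb R^p$ such that the following hold.*

(a) (*Normal errors*) *Let $\beta\in\mathcal B$, and observe a single vector $y_1\sim N(\beta,\Sigma)$. With probability at least $1-e^{-n}$, the true model is the unique minimizer over all $S$ of*
$$\min_{\operatorname{supp}x\subset S}\|y_1-x\|_\Omega^2+3p|S|.$$

(b) (*Non-normal errors*) *For every procedure $\tilde A$ based on $y_1,\dots,y_n$, there are $\beta\in\mathcal B$ and a centered error law with covariance $\Sigma$ for which $\mathbb P(\tilde A=A)\le1/n$. This law satisfies $E|v^T\epsilon_i|^h\le C_h(v^T\Sigma v)^{h/2}$ for all $v$.*

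The example violates the lower eigenvalue bound in (C2), and also (C4). Its signals are marginally very weak, and BIC finds them through the correlation.

## 6. Discussion

Under (C1)–(C4), the benefit that correlation brings to selection under normality can be obtained with $2+\delta$ moments, however large the true model is. Theorem 3 shows that this conclusion needs assumptions beyond moments.

The results have several limits. The design must be replicated, so more covariates than subjects are not covered. The comparisons lose a small fraction of the sample and a small power of $p$, so they do not describe the critical window. Theorem 2 takes a consistent precision estimate as given. The tuning constants were chosen for the proofs and are too large for direct use, and we report no numerical study. Finally, the true model in Theorem 3 has size a large power of $n$. The smallest size at which such a separation occurs remains to be determined.

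## References

Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.* **54**, 317-331.

Beaver, D. and Feigenbaum, J. (1990). Hiding instances in multioracle queries. *Proc. STACS 90*, 37-48.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148-1185.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45**, 2309-2352.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695-2725.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. *SIAM J. Comput.* **48**, 742-864.

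Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* **26**, 2605-2638.

Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.* **15**, 2723-2772.

Juschenko, K., Todorov, I. G. and Turowska, L. (2009). Multidimensional operator multipliers. *Trans. Amer. Math. Soc.* **361**, 4683-4720.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**, 211-227.

Perrot-Dockès, M., Lévy-Leduc, C., Sansonnet, L. and Chiquet, J. (2018). Variable selection in multivariate linear models with high-dimensional covariance matrix estimation. *J. Multivariate Anal.* **166**, 78-97.

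Rothman, A. J., Levina, E. and Zhu, J. (2010). Sparse multivariate regression with covariance estimation. *J. Comput. Graph. Statist.* **19**, 947-962.

Roy, S., Tewari, A. and Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.

Sofer, T., Dicker, L. and Lin, X. (2014). Variable selection for high dimensional multivariate outcomes. *Statist. Sinica* **24**, 1633-1654.

Tan, L., Chiong, K. X. and Moon, H. R. (2018). Estimation of high-dimensional seemingly unrelated regression models. arXiv:1811.05567.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Tsatsomeros, M. J. (2000). Principal pivot transforms: properties and applications. *Linear Algebra Appl.* **307**, 151-165.

Zhou, J. and Zhang, Z. (2026). Oracle power with a learned covariance in high dimensions. arXiv:2604.05055.

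Zhou, W.-X., Bose, K., Fan, J. and Liu, H. (2018). A new perspective on robust M-estimation: finite sample theory and applications to dependence-adjusted multiple testing. *Ann. Statist.* **46**, 1904-1931.

---

# Supplementary Material

## S1. Secondary results

Throughout, $n$ is large. The constants $c,C$ may change from line to line but never depend on $\eta$. Constants that do are written $C_\eta$. "With high probability" (w.h.p.) means with probability $1-O(p^{-1-1/\varepsilon})$.

### S1.1. Clipped means

Consider a group of about $\alpha n$ replicates, with $\alpha$ fixed, and $p$ vectors $v$ of bounded norm chosen independently of that group. By the Chebyshev and Hoeffding inequalities, all the medians are within $C$ of $v^T\beta$, except with probability $2pe^{-c\sqrt{nL}}$. This is smaller than any power of $p$, and we condition on such medians.

By (C3), clipping changes the mean of $v^Ty_i$ by $O(\kappa^{-1-\delta})=o(\lambda)$. The error in estimating $v^T\theta$ is therefore
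$$o(1)+\frac1{N\lambda}\sum_{i=1}^N\zeta_i(v),\qquad N\sim\alpha n,$$
where the $\zeta_i$ are iid in $i$ and
$$E\zeta_i(v)=0,\qquad|\zeta_i(v)|\le2\kappa=o(1/\lambda),\qquad E\{\zeta_i(v)-v^T\epsilon_i\}^2=o(1).\tag{S1}$$

Let $z$ collect the errors for a bounded number of vectors $v_j$, and let $\Upsilon=(v_j^T\Sigma v_l)$. Since $L/(N\lambda)\sim\lambda/\alpha$, a second-order expansion of the exponential gives, uniformly for bounded $w$,
$$E\exp(Lw^Tz)\le p^{\,w^T\Upsilon w/(2\alpha)+o(1)}.\tag{S2}$$
In particular, w.h.p. all $p$ errors are bounded, and they are uniformly $o(1)$ if $\max\|v\|=o(1)$.

### S1.2. Mistakes of a pilot model

Let $D$ be the symmetric difference of $A$ and a pilot model. By (C4), the estimation error is at least $b/2$ in absolute value on $D$. Apply (S2) with $\alpha=\varepsilon/4$ and $w_j=\pm\alpha b/(2R)$. This gives $\mathbb P(T\subset D)\le p^{-aK}$ whenever $|T|=K$. It follows that
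$$\mathbb P\Big(\sum_{j\in D}w_j\ge K\Big)\le p^{-aK/2}\le p^{-2-1/\varepsilon}\quad\text{if }0\le w_j\le1\text{ and }\sum_jw_j\le p^{a/2}.\tag{S3}$$
Indeed, on this event the sum of $w_{j_1}\cdots w_{j_K}$ over ordered distinct indices in $D$ is at least one. Its expectation is at most $p^{aK/2}p^{-aK}$. Also, $\max_{j\in D}|\theta_j|\le C$ w.h.p.

### S1.3. The pivoted matrix

For every $S$ we have $\|P^S\|\le2R^2$ and $|P^S_{il}|=|P^S_{li}|$. The symmetric part of $P^S$ is at least $I/R$, so every principal submatrix has an inverse of norm at most $R$.

The matrix $P=P^W$ and the set $D=A\triangle W$ are dependent. The next lemma handles this.

**Lemma 2.** *With high probability the following hold.*

(a) *Each row of $(P-Q)_{\cdot D}$ has at most $K$ nonzero entries. Moreover, $\max_i\|Q_{iD}\|^2\le(K+1)\tau^2$ and $\|Q_{\cdot D}\|\le C$.*

(b) *Each $U_{2K+1}(j)$ contains at most $K$ points of $D$. It lies in the ball of radius $C$ about $j$ in a nonrandom graph of degree at most $C_\eta$.*

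*Proof.* Let $\eta_0$ be either $\tau^2$ or a positive constant. Form the nonrandom graph $\mathcal G_0$ joining distinct $i,l$ when $|P^A_{il}|\ge\eta_0$. Its degree is at most $C\eta_0^{-2}$, so its balls of radius $K+2$ have at most $p^{a/2}$ points. By (S3), w.h.p. every such ball contains fewer than $K$ points of $D$, and for every $i$,
$$\sum_{l\in D}(P^A_{il})^21(|P^A_{il}|<\eta_0)\le K\eta_0^2 .$$

Fix $j$. For some $1\le r\le K+1$, no point of $D$ is at $\mathcal G_0$-distance $r+1$ from $j$. Let $T$ be the part of $D$ within distance $r$. No edge joins $T\cup\{j\}$ to $D\setminus T$, so $\|P^A_{D\setminus T,T\cup\{j\}}\|\le C\eta_0$.

In (3.2) with $y=0$, passing from $A$ to $W$ exchanges the left side and $v$ on $D$. Taking $v=e_j$ for $W$ gives
$$P^A_{DD}P_{Dj}=\begin{cases}e_j,&j\in D,\\P^A_{Dj},&j\notin D,\end{cases}\qquad P_{ij}=P^A_{ij}1(j\notin D)-P^A_{iD}P_{Dj}\quad(i\notin D).$$
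The rows $D\setminus T$ of the first identity yield $\|P_{D\setminus T,j}\|\le C\eta_0$. With the second identity, this yields $|P_{ij}|\le C\eta_0$ whenever the $\mathcal G_0$-distance from $i$ to $j$ exceeds $K+2$.

Taking $\eta_0=\tau^2$ proves the first two claims in (a). The Cauchy–Schwarz inequality in each row gives $\|(P-Q)_{\cdot D}\|\le\sqrt K\|P\|$, which proves the third.

Taking $\eta_0=\eta/(2C)$ shows that each edge of the procedure's graph has $\mathcal G_0$-length at most $K+2$. Part (b) follows by applying (S3) to the $\mathcal G_0$-balls of radius $(2K+1)(K+2)$. ∎

### S1.4. Continuity of the score

For $|T|\le2K$, write $\Psi_T(x,H)$ for the score (3.1) of $A$ against $A\triangle T$, viewed as a function of its two statistics. The eigenvalues of $H$ always lie in $[1/R,R]$.

Suppose that $x$ is within a bounded distance of $\mathcal C_T(A)$ and that $\Psi_T(x,H)\le1$. Then $x$ is also within a bounded distance of $\mathcal C_T(A\triangle T)$. These two sets have complementary supports, so $x$ is bounded. On bounded sets, $\Psi_T$ is Lipschitz in $(x,H)$, uniformly in $T$.

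## S2. Proof of Lemma 1

Put $\zeta_{il}=\zeta_i(e_l)$ and $z_l=(N\lambda)^{-1}\sum_i\zeta_{il}$, so that $D\subset\{l:|z_l|\ge b/3\}$. Let $\tilde z$ be centered normal with covariance $\Sigma/(N\lambda^2)$. Fix an integer $h\ge2$.

*Step 1: a norm on arrays.* Let $\Phi$ be a complex function of $l=(l_1,\dots,l_h)\in\{1,\dots,p\}^h$. Consider its factorizations
$$\Phi(l)=T_1(l_1)\cdots T_h(l_h)$$
into operators between Hilbert spaces, the two end spaces being $\mathbb C$. Let $\|\Phi\|_*$ be the infimum of $\prod_j\max_{l_j}\|T_j(l_j)\|$. This is the norm of multilinear Schur multipliers (see Juschenko, Todorov, and Turowska (2009)).

Tensor products show that $\|\cdot\|_*$ is submultiplicative under pointwise multiplication. Direct sums give the triangle inequality, after the inner factors are scaled to norm one and the two end factors to equal norms.

For any $p\times p$ matrix $G$,
$$\Big|\sum_l\Phi(l)\,G_{l_1l_2}G_{l_2l_3}\cdots G_{l_hl_1}\Big|\le p\,\|\Phi\|_*\|G\|^h.\tag{S4}$$
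To see this, let $\mathbf T_j=\bigoplus_{i=1}^pT_j(i)$. The sum is the trace of the $p\times p$ matrix $\mathbf T_1(G\otimes I)\mathbf T_2\cdots(G\otimes I)\mathbf T_hG$.

*Step 2: characteristic functions.* Let $\omega\in\mathbb C^h$ with $\max_j|\omega_j|=O(L)$. Put $t_j=\mathrm i\omega_j/(N\lambda)=O(\lambda)$ and $\xi_j=\exp(t_j\zeta_{1l_j})-1$. By (S1), uniformly in the indices,
$$\|\xi_j\|_{L_\infty}=o(1),\qquad\|\xi_j-t_j\epsilon_{1l_j}\|_{L_2}=o(\lambda),\qquad E\xi_j=\tfrac12t_j^2\Sigma_{l_jl_j}+o(\lambda^2).$$

The expectation of a product of two or more variables, each depending on its own index $l_j$, factors through the space $L_2$. Its $*$-norm is at most the product of the largest $L_2$ norms of the first and last variables and the largest $L_\infty$ norms of the others. Thus products of three or more $\xi_j$ contribute $o(\lambda^2)$. In products of two, each $\xi_j$ can be replaced by $t_j\epsilon_{1l_j}$ at a cost of $o(\lambda^2)$. Hence, in $*$-norm,
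$$E\prod_j(1+\xi_j)=1+\mathcal Q+o(\lambda^2),\qquad\mathcal Q(l)=\frac12\sum_{j,j'}t_jt_{j'}\Sigma_{l_jl_{j'}},\qquad\|\mathcal Q\|_*=O(\lambda^2).$$

Define $\Phi_\omega=\{e^{-\mathcal Q}E\prod_j(1+\xi_j)\}^N$. Since $N\lambda^2=O(L)$, submultiplicativity gives $\|\Phi_\omega\|_*\le p^{o(1)}$. By construction,
$$E\exp\Big(\mathrm i\sum_j\omega_jz_{l_j}\Big)=\Phi_\omega(l)\,E\exp\Big(\mathrm i\sum_j\omega_j\tilde z_{l_j}\Big).\tag{S5}$$

*Step 3: a smooth indicator.* Let $J=\lceil L\rceil$, $s=48/b$, and $\omega_0=2Js$. Let $\psi$ be the probability density proportional to $\{\sin(sx)/(sx)\}^{2J}$. Its normalizing factor is $O(\sqrt L)$. Define $g=1_{\{|\cdot|>b/4\}}*\psi$. This nonnegative function is the Fourier transform of a finite signed measure $\nu$ on $[-\omega_0,\omega_0]$.

Write $\sin x/x=\frac12\int_{-1}^1e^{\mathrm itx}dt$. Integration by parts shows that this function and all its derivatives are bounded by $\min(1,2/|x|)$. Leibniz's rule gives
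$$|\psi^{(k)}(x)|\le C\sqrt L\,\omega_0^k\min(1,2/|sx|)^{2J}.$$
For $|x|\ge b/12$ we have $2/|sx|\le1/2$. Therefore $g(x)\ge1/2$ for $|x|\ge b/3$, and for all $k\ge0$ and all $x$,
$$|g^{(k)}(x)|\le CL\,\omega_0^k\,\{1(|x|>b/6)+p^{-1}\}.\tag{S6}$$

*Step 4: comparison of trace moments.* The function $\omega\mapsto\Phi_\omega$ is entire. Expand it over multi-indices $k$ as $\sum_k\Phi_k\prod_j(\mathrm i\omega_j)^{k_j}$. Cauchy's estimate on the polydisc of radius $2\omega_0$ gives $\|\Phi_k\|_*\le p^{o(1)}(2\omega_0)^{-|k|}$. Integrating (S5) against $\nu^{\otimes h}$ gives
$$E\prod_jg(z_{l_j})=\sum_k\Phi_k(l)\,E\prod_jg^{(k_j)}(\tilde z_{l_j}).$$

Let $\Delta=\operatorname{diag}\{1(|\tilde z_i|>b/6)+p^{-1}\}$. Multiply the last identity by $(B^TB)_{l_1l_2}\cdots(B^TB)_{l_hl_1}$ and sum over $l$. Given $\tilde z$, apply (S4) with $G=\Delta^{1/2}B^TB\Delta^{1/2}$ and the array
$$\Phi_k(l)\prod_j\{g^{(k_j)}(\tilde z_{l_j})/\Delta_{l_jl_j}\}.$$
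By (S6), this array has $*$-norm at most $p^{o(1)}2^{-|k|}$. Summing over $k$, we obtain
$$2^{-h}E\|B_{\cdot D}\|^{2h}\le E\operatorname{tr}\big[B\operatorname{diag}\{g(z_i)\}B^T\big]^h\le p^{1+o(1)}E\|B\Delta B^T\|^h.\tag{S7}$$

*Step 5: the normal case.* By adding and subtracting an independent normal vector, write $\tilde z=(z^++z^-)/2$, where each of $z^+$ and $z^-$ has iid normal coordinates of variance $R/(N\lambda^2)$. Then $\{i:|\tilde z_i|>b/6\}$ lies in the union of two sets. Each includes indices independently with probability at most $p^{-c_0}$, for some $c_0>0$.

The matrix Chernoff bound (Tropp (2012)) implies the following. If $X_i$ are independent positive semidefinite $p\times p$ matrices with $\|X_i\|\le r$, then
$$\mathbb P\Big(\big\|\sum_i X_i\big\|\ge t\Big)\le p\,2^{-t/r}\qquad\text{for }t\ge6\big\|\sum_i EX_i\big\|.$$
Apply this to the outer products of the selected columns of $B$, with $r=p^{-c}$, $t=p^{-c_1}$, and $c_1=\min(c,c_0,1)/2$. We find $E\|B\Delta B^T\|^h=O(p^{-c_1h})$. By (S7) and Markov's inequality,
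$$\mathbb P(\|B_{\cdot D}\|^2>p^{-c_1/2})\le p^{1+o(1)-c_1h/2}.$$
Since $h$ is arbitrary, the lemma follows. ∎

## S3. Proof of Theorem 1

Let $D=A\triangle W$ and $D_t=A\triangle W_t$. Put
$$z=\hat u-u(\theta),\qquad f^*=\hat u-Q(\theta1_{W^c}),$$
and note that $\theta1_{W^c}=\theta1_D$. With high probability, the conclusions of Lemma 2 hold, $\max_D|\theta_l|\le C$, and $\|z\|_\infty\le C$.

*Step 1: a local comparison approximates a comparison with the true model.* Call $r\in\{0,\dots,2K\}$ *good for $j$* if no point of $D$ is at distance $r+1$ from $j$. By Lemma 2(b), at least $K+1$ radii are good.

Fix a good radius, and put $U=U_r(j)$ and $D'=D\setminus U$. The candidate $S^*=W\triangle(D\cap U)$ agrees with $A$ on $U$. Let $S'=W\triangle J'$ be another candidate. Put
$$T=S^*\triangle S',\qquad I=(D\cap U)\cup J',$$
so that $T\subset I$ and $|I|\le2K$. For some $J\subset I$,
$$S^*\cup S'=W\triangle J,\qquad A\cup T=W\triangle(J\cup D').$$

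By (3.2), there is a matrix $M$ with $\|M\|\le C$ such that, for every $y$,
$$x(S^*\cup S';y)_T=Mu(y)_I,\qquad x(A\cup T;y)_T=M\{u(y)_I-P_{ID'}v_{D'}\}.\tag{S8}$$
Here $v$ is the vector in (3.2), with $S=W$, for the fit of $A\cup T$. It satisfies $\|v\|\le C\|y\|$.

Every entry of $P_{ID'}$ is smaller than $\eta$ in absolute value, so Lemma 2(a) gives $\|P_{ID'}\|\le C\eta$. The two linear maps in (S8) thus differ by at most $C\eta$ in norm. Let $H_T$ be the matrix $H$ for comparing $A$ with $A\triangle T$. Taking $y=\Lambda^{-1}e_l$ for $l\in T$ shows that the matrix $H$ for comparing $S^*$ with $S'$ is within $C\eta$ of $H_T$.

At $y=\theta$, the second fit in (S8) is $\theta_T$, and $v=\theta1_D$. By Lemma 2(a), $\|P_{ID'}\theta_{D'}-Q_{ID}\theta_D\|\le C\eta$. Consequently,
$$\|Mf_I-\theta_T-Mz_I\|\le C\eta\qquad\text{whenever }\|(f-f^*)_U\|_\infty\le\eta .$$

Let $C_1$ bound $\|Mz_I\|$, and define
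$$\mathcal F_T=\big\{\xi:\|\xi\|\le C_1,\ \Psi_T(\theta_T+\xi',H_T)\le\varepsilon\text{ whenever }\|\xi'-\xi\|\le\eta\big\}.$$
Suppose that $S^*$ fails to beat $S'$ at such an $f$. For small $\eta$, Section S1.4 then implies that $Mz_I\in\mathcal F_T$.

Let $\mathcal E$ be the event that $Mz_I\notin\mathcal F_T$ for all $j$, all good radii, and all $J'$. Good radii are in the majority. We have shown that, on $\mathcal E$ and for every $f$,
$$\mathcal D(f)\text{ classifies }j\text{ correctly if }|f_i-f_i^*|\le\eta\text{ for all }i\in U_{2K}(j).\tag{S9}$$

*Step 2: the probability of $\mathcal E$.* Let $\alpha_0=1-\varepsilon$, and let $\Upsilon_T$ be the covariance of $x(A\cup T;\epsilon_1)_T$. Its eigenvalues lie in $[c,C]$. By (S8), it is within $C\eta$ of the covariance of $Mu(\epsilon_1)_I$. In the normal experiment, let
$$F_T=\{\Psi(A,A\triangle T;y)\le\varepsilon\}.$$

Condition on $W$, and partition $\mathcal F_T$ into at most $C_\eta$ pieces of diameter at most $\eta$. For a piece containing $\xi$, apply (S2) to $w^TMz_I$ with $w=\alpha_0\Upsilon_T^{-1}\xi$. The piece has probability at most
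$$p^{-\alpha_0\xi^T\Upsilon_T^{-1}\xi/2+C\eta}.$$
Under $\mathbb P_0$, the event $F_T$ occurs whenever $x(A\cup T;y)_T-\theta_T$ is within $\eta$ of $\xi$. Shifting the normal density and using the symmetry of the ball gives
$$\mathbb P_0(F_T)\ge\tfrac12p^{-\alpha_0\xi^T\Upsilon_T^{-1}\xi/2}.$$
Therefore $\mathbb P(Mz_I\in\mathcal F_T\mid W)\le C_\eta p^{C\eta}\mathbb P_0(F_T)$. Moreover, $\mathcal F_T$ is empty unless $\mathbb P_0(F_T)\ge p^{-C}$.

Let $\mathcal T$ be the nonrandom family of sets $T$ that lie in one of the nonrandom balls of Lemma 2(b) and satisfy $0<|T|\le2K$ and $\mathbb P_0(F_T)\ge p^{-C}$. Each $T$ arises from at most $C_\eta$ triples $(j,r,J')$. With $\sigma=\sum_{T\in\mathcal T}\mathbb P_0(F_T)$, we obtain
$$\mathbb P(\mathcal E^c)\le C_\eta p^{C\eta}\min(1,\sigma)+O(p^{-1-1/\varepsilon}).\tag{S10}$$

The event $F_T$ depends only on $u^A(y)_T$. The covariance of $\sqrt L\,u^A(y)$ has eigenvalues in $[c,C]$. Call $T$ and $T'$ *linked* if they overlap, or if an entry of this covariance between them has absolute value at least $\eta$. Each $T$ is linked to at most $C_\eta$ members of $\mathcal T$. For unlinked sets, the largest canonical correlation is at most $C\eta$.

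By Gaussian hypercontractivity (Nelson (1973)), events determined by two jointly normal vectors with largest canonical correlation $\rho$ satisfy
$$\mathbb P_0(F\cap F')\le\{\mathbb P_0(F)\mathbb P_0(F')\}^{1/(1+\rho)}.$$
For unlinked members of $\mathcal T$, the right side is at most $p^{C\eta}\mathbb P_0(F_T)\mathbb P_0(F_{T'})$. If $\sigma>0$, the second moment method gives
$$\mathbb P_0\Big(\bigcup_{\mathcal T}F_T\Big)\ge\frac{\sigma^2}{C_\eta\sigma+p^{C\eta}\sigma^2}\ge p^{-2C\eta}\min(1,\sigma).$$
For small enough $\eta$, (S10) becomes
$$\mathbb P(\mathcal E^c)\le p^\varepsilon\,\mathbb P_0\Big(\bigcup_{0<|T|\le2K}F_T\Big)+O(p^{-1-1/\varepsilon}).\tag{S11}$$

*Step 3: convergence of Stage 2.* Given $W$, apply (S3) to $D_t$ with weights $Q_{il}^2/\tau^2$. With high probability, $\max_i\|Q_{iD_t}\|^2\le K\tau^2$. Since $W_t\setminus W\subset D\cup D_t$, the constraints in (3.3) give
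$$\max_i\sum_l(Q_{il}w^t_l)^2\le\tau+C\tau^2=o(1).$$
Correction group $t$ is independent of $Q$ and $w^t$. By Section S1.1, w.h.p. and uniformly over coordinates,
$$\hat u-\hat r_t-f^*=Qe^t+o(1),\qquad e^t_l=(1-w_l^t)\theta_l1(l\notin W).\tag{S12}$$
The vector $e^t$ is supported on $D\cap D_t$. It satisfies $\|e^t\|^2\le Cm_t$, where
$$m_t=\sum_{l\in A\setminus W}(1-w_l^t).$$

Let $B$ be obtained from $Q$ by keeping the rows in $\bigcup_{j\in D_{t+1}}U_{2K}(j)$ and the columns in $D$, and setting all other entries to zero. By Lemma 2(a), $\|B\|\le C$.

For each $l$, the weights $\sum_{i\in U_{2K}(j)}Q_{il}^2$ are at most $C_\eta\tau^2$, and their sum over $j$ is at most $C_\eta$. Applying (S3) to $D_{t+1}$ shows that w.h.p. all squared column norms of $B$ are at most $C_\eta\tau^2\le\tau$. Now $B$ depends only on $W$ and $W_{t+1}$, which are independent of $W_t$. Lemma 1 gives $\|B_{\cdot D_t}\|^2\le p^{-c'}$ w.h.p.

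Let $E_t=\hat A_t\triangle A$. On $\mathcal E$, (S9) and (S12) show that every $j\in E_t$ has some $i\in U_{2K}(j)$ with $|(Qe^t)_i|>\eta/2$. Each $i$ serves at most $C_\eta$ indices $j$. Hence
$$|E_t|\le C_\eta\|Qe^t\|^2\le C_\eta m_t,\qquad|E_t\cap D_{t+1}|\le C_\eta\|Be^t\|^2\le C_\eta p^{-c'}m_t.\tag{S13}$$

Let $w$ solve (3.3) in round $t+1$, and put $\vartheta=(K+1)\tau$. Define a new vector by raising $w$ to 1 on $(\hat A_t\cap A)\setminus W$ and multiplying its other entries by $1-\vartheta$. By Lemma 2(a), this vector is feasible. Optimality of $w$ therefore gives
$$\sum_{l\in(\hat A_t\cap A)\setminus W}(1-w_l)\le\vartheta|E_t|.$$
Any other index contributing to $m_{t+1}$ lies in $E_t\cap D_{t+1}$. By (S13),
$$m_{t+1}\le C_\eta(\tau+p^{-c'})m_t\le p^{-c''}m_t,$$
where $c''>0$ depends only on $\varepsilon,b,R$.

Since $m_1\le p$, the choice $t_*=\lceil2/c''\rceil+1$ gives $m_{t_*}\le1/p$. Then $|E_{t_*}|<1$ by (S13). Thus $\hat A=A$ on $\mathcal E$, outside an event of probability $O(p^{-1-1/\varepsilon})$. Together with (S11), this proves the theorem. ∎

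## S4. Proof of Theorem 2

All probabilities in this section refer to the normal experiment, averaged over the prior. Write $z=y-\theta$.

Suppose that $\Lambda$ is replaced by $\Omega$. Then $H_T$ changes by $o(1)$, and $x(A\cup T;y)_T$ changes by a centered normal vector with covariance $o(1/L)$. By a union bound over $|T|\le2K$, these changes are uniformly $o(1)$ w.h.p. From now on we use $\Omega$, and put $\xi_T=x(A\cup T;z)_T$. All the $\xi_T$ are bounded w.h.p.

Let $\mathcal E_1$ be the event that, for some $T$ with $0<|T|\le2K$, there are $\theta^\circ\in\mathcal C_T(A)$ and $\theta^\bullet\in\mathcal C_T(A\triangle T)$ such that $\theta^\circ,\theta^\bullet,\xi_T$ have norm at most $C$ and
$$\|\theta^\circ+\xi_T-\theta^\bullet\|^2_{H_T^{-1}}-\|\xi_T\|^2_{H_T^{-1}}+k(A\triangle T)-k(A)\le1.2\varepsilon.\tag{S14}$$
By Section S1.4, the event in Theorem 1 implies $\mathcal E_1$ w.h.p., with $\theta^\circ=\theta_T$. It therefore suffices to prove that
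$$\mathbb P_0(\mathcal E_1)\le p^\varepsilon\mathcal R_0 .$$
The event $\mathcal E_1$ depends on $(A,z)$, but not on the nonzero values of $\theta$.

Given $y$, write the joint density as
$$\mathcal J(A,\theta)=\pi(A)\prod_{l\in A}\varphi(\theta_l)\,\ell(\theta),$$
where $\pi(A)$ is the prior probability of $A$ and $\ell$ is the likelihood. For a set $T$, put $I=A\setminus T$. For $x'\in\mathbb R^T$ supported on $T\setminus A$, define a vector $\theta[x']$ supported on $A\triangle T$ by
$$\theta[x']_T=x',\qquad\theta[x']_I=\theta_I-\Omega_{II}^{-1}\Omega_{IT}(x'-\theta_T).$$
Completing the square gives
$$\|y-\theta[x']\|_\Omega^2-\|y-\theta\|_\Omega^2=\|\theta_T+\xi_T-x'\|^2_{H_T^{-1}}-\|\xi_T\|_{H_T^{-1}}^2.\tag{S15}$$

Let $\mathcal E_2$ be the event that, for some $T$ with $0<|T|\le2K$, we have $\|\theta_T\|\le C+1$ and
$$\int\mathcal J(A\triangle T,\theta[x'])\,dx'\ge p^{-0.9\varepsilon}\mathcal J(A,\theta).\tag{S16}$$
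A zero-dimensional integral means evaluation.

*We first show that $\mathbb P_0(\mathcal E_2)\ge c\,\mathbb P_0(\mathcal E_1)$.* Condition on $(A,z)\in\mathcal E_1$, and fix $T,\theta^\circ,\theta^\bullet$. The density $\varphi$ is bounded and continuous. We can therefore choose cubes $\mathcal K\subset\mathbb R^{T\cap A}$ and $\mathcal K'\subset\mathbb R^{T\setminus A}$, of a fixed small side and near $\theta^\circ$ and $\theta^\bullet$, with two properties. On both cubes, $\varphi\ge c$ in every coordinate. Also, (S14) holds throughout them with $1.5\varepsilon$ in place of $1.2\varepsilon$.

With conditional probability at least $c$, we have $\theta_T\in\mathcal K$. Fix such a $\theta_T$. By (S15) and the choice of $k_j$, for $x'\in\mathcal K'$,
$$\frac{\mathcal J(A\triangle T,\theta[x'])}{\mathcal J(A,\theta)}\ge c\,p^{-0.75\varepsilon}Z(x'),\qquad Z(x')=\prod_{l\in I}\frac{\varphi(\theta[x']_l)}{\varphi(\theta_l)}.$$
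The shift $\theta[x']_I-\theta_I$ has bounded norm and does not depend on $\theta_I$.

By (C5), the function $t\mapsto\int\sqrt{\varphi(x)\varphi(x+t)}\,dx$ is positive, continuous, and at least $1-Ct^2$. On bounded intervals it is therefore at least $e^{-Ct^2}$. Averaging over $\theta_I$ gives $E\sqrt{Z(x')}\ge c$ and $EZ(x')\le1$.

By Jensen's inequality, the average $\bar Z$ of $Z$ over $\mathcal K'$ satisfies the same two bounds. The Paley–Zygmund inequality then gives $\bar Z\ge c$ with probability at least $c$. For large $p$ this implies (S16), and the claim follows.

*We next bound $\mathbb P_0(\mathcal E_2)$.* Let $\tilde A$ be the Bayes rule. Fix $y$, and take $A=\tilde A(y)$. For each $T$, integrate (S16) over the values of $\theta$ that satisfy it and have $\|\theta_T\|\le C+1$. The shift of $\theta_I$ preserves Lebesgue measure, and $\theta_T$ ranges over a bounded set. Summing over $T$ gives
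$$\int_{\mathcal E_2}\mathcal J(\tilde A(y),\theta)\,d\theta\le Cp^{0.9\varepsilon}\sum_{S\ne\tilde A(y)}\int\mathcal J(S,\theta')\,d\theta'.$$
Integration over $y$ yields $\mathbb P_0(\mathcal E_2,\tilde A=A)\le Cp^{0.9\varepsilon}\mathcal R_0$. Hence $\mathbb P_0(\mathcal E_1)\le C(1+p^{0.9\varepsilon})\mathcal R_0\le p^\varepsilon\mathcal R_0$. ∎

## S5. Proof of Theorem 3

We combine two devices from complexity theory. One is the restriction of polynomials to random low-degree sets (Beaver and Feigenbaum (1990)). The other is the encoding of local constraints by indicator vectors and linear equations (Arora et al. (1997)).

*Construction.* We may assume that $h$ is an even integer. Let $d=40$ and $r=nd(dh)^{d-1}$. Choose a prime $q\in[r^2,2r^2]$, and put $\mu=q^{-3}$. Let $\mathcal P$ be the space of polynomials on $\mathbb F_q^d$ of degree at most $r$ in each variable. For large $n$,
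$$\log|\mathcal P|=(r+1)^d\log q\le q^{21}.$$
Distinct members of $\mathcal P$ differ at no fewer than $(q-r)^d\ge q^d/2$ points.

Consider the system of equations over $\mathbb F_q$
$$F_{j,k+1}(x)=F_{j,k}(x+e_j)-F_{j,k}(x),\qquad x\in\mathbb F_q^d,\quad 1\le j\le d,\quad 0\le k\le r,$$
where $F_{j,0}=f$ for every $j$ and $F_{j,r+1}=0$. Differencing lowers a positive degree below $q$ by exactly one. The solutions therefore correspond bijectively to $f\in\mathcal P$. There are $s=q^dd(r+1)\le q^{41}$ equations.

Create one real coordinate for each equation and each assignment of its unknowns that satisfies it. Then $s\le p\le q^2s$. Let $\beta^f$ equal $\mu$ on the $s$ coordinates selected by the solution $f$, and zero elsewhere. Put $\mathcal B=\{\beta^f:f\in\mathcal P\}$.

Define a matrix $\mathbf C$ with two kinds of rows.

- For each equation, one row sums its coordinates.
- For each pair of equations sharing an unknown, and each value of that unknown, one row takes the difference of the two sums of coordinates that assign this value.

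The vector $\mathbf C\beta^f$ does not depend on $f$. Put
$$\Omega=I+p^3\mu^{-2}\mathbf C^T\mathbf C,$$
and let $\Pi$ be the orthogonal projection onto $\ker\mathbf C$. Then $\Sigma=\Omega^{-1}$ has eigenvalues in $[n^{-C_h},1]$, and $\Sigma\succeq\Pi$.

*Part (a).* Let $\beta=\beta^f$ and $z=\Omega^{1/2}(y_1-\beta)$. Except with probability $e^{-cp}$, we have $\|z\|^2\le2p$. The criterion at $A$ is then at most $2p+3ps$, so every model larger than $s$ loses.

Suppose that $|S|\le s$ and that $S$ is not the support of a member of $\mathcal B$. There are two cases. Either some equation has no coordinate in $S$, or each equation has exactly one and two of these conflict. In both cases $\|\mathbf C(x-\beta)\|\ge\mu/2$ for every $x$ supported on $S$. Thus $\|y_1-x\|_\Omega\ge p^{3/2}/2-\sqrt{2p}$, and $S$ loses.

Finally, let $S$ be the support of $\beta^{f'}$ with $f'\ne f$. Let $\Pi_S$ be the orthogonal projection onto $\Omega^{1/2}\mathbb R^S$, and put $v=(I-\Pi_S)\Omega^{1/2}\beta$. Since $\Omega\succeq I$,
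$$\|v\|^2\ge\|\beta1_{S^c}\|^2\ge q^{34}/2 .$$
The criterion at $S$ minus the criterion at $A$ is
$$\|v\|^2+2v^Tz+\|\Pi_Az\|^2-\|\Pi_Sz\|^2 .$$
The last two squared norms are $\chi_s^2$ variables. Take $t=2q^{21}$. Except with probability $3e^{-t}$, the displayed difference is at least
$$\|v\|^2-C\|v\|\sqrt t-C\sqrt{st}.$$
This is positive, because $\sqrt{st}=O(q^{31})$. A union bound over $\mathcal P$ proves (a).

*Part (b).* Let $\gamma:\mathbb F_q^{d-2}\to\mathbb F_q^d$ be a uniformly random polynomial map of degree at most $h$ in each variable. By interpolation, its values at any $h$ distinct points are independent and uniform. Let $\beta_{(x)}$ be the part of $\beta=\beta^f$ belonging to the equations indexed by $x$. Define
$$Z=q^2\sum_{t\in\mathbb F_q^{d-2}}\beta_{(\gamma(t))},\qquad\text{so that }EZ=\beta .$$

For a unit vector $v$,
$$\sum_x(v^T\beta_{(x)})^2\le\mu^2d(r+1)\le q^{-5}.$$
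Hence $v^TZ$ is a sum of $h$-wise independent terms, each bounded by $q^{-1/2}$, with total variance at most $q^{-3}$. Thus $\operatorname{Cov}(Z)\preceq q^{-3}I$. Expanding the $h$th power shows that $E|v^T(Z-\beta)|^h\le C_h$.

Define the error by
$$\epsilon=\Pi(Z-\beta)+\iota g_1+g_2,$$
where $Z,\iota,g_1,g_2$ are independent, $\iota$ is Bernoulli with mean $1/q$, and
$$g_1\sim N\big(0,\ q\{q^{-3}\Pi-\Pi\operatorname{Cov}(Z)\Pi\}\big),\qquad g_2\sim N(0,\ \Sigma-q^{-3}\Pi).$$
This error is centered and has covariance exactly $\Sigma$. Since $\Pi\preceq\Sigma$, it satisfies the stated moment bound.

Draw $f$ uniformly from $\mathcal P$. With probability at least $1-n/q$, all of $\iota_1,\dots,\iota_n$ vanish. On that event,
$$y_i=\Pi Z_i+(I-\Pi)\beta^f+g_{2i}.$$
The middle term and the law of the last term do not depend on $f$.

Given $\gamma_i$, the vector $Z_i$ is determined by the $d$ polynomials
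$$(t,w)\mapsto f(\gamma_i(t)+we_j),\qquad j=1,\dots,d.$$
Each has $d-1$ variables and degree at most $dhr$ in each variable. Over all $i$ and $j$, their coefficients form at most
$$nd(dhr+1)^{d-1}<(r+1)^d=\dim\mathcal P$$
linear functions of $f$.

Even when these coefficients and all the $\gamma_i$ are revealed, $f$ remains uniform on a coset with at least $q$ elements. Different elements give different true models. Every procedure therefore has average success probability at most $1/q+n/q\le1/n$, and some $f$ satisfies (b). ∎
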